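# Optimal Variance Bounds for Integration with Weighted Point Processes

Claude

*Autonomous unpublished manuscript*

We study how small the variance of an unbiased integral estimate can be made by designing weights and correlations together. Fix a standard probability space and an $m$-dimensional space $U$ of square-integrable functions that contains the constants. For every $n\ge m$, we construct an unbiased $n$-point estimator with nonnegative, configuration-dependent weights whose variance is at most $\operatorname{dist}(f,U)^2/(n-m+1)$ for every square-integrable $f$. For non-atomic measures, this constant is optimal in the worst case over $U$, even among biased, nonlinear, and adaptive methods. One point sequence serves all $n$. In $\mathbb R^d$, we also construct an isotropic, non-ergodic process of any intensity $\lambda$, with constant weights, whose variance is exactly $1/\lambda$ times the spectral energy of the integrand above the frequency $\kappa_d\lambda^{1/d}$. This identity holds for bounded integrands of bounded support, with a constant $\kappa_d>0$ that we do not optimize.

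Key Words and Phrases: Monte Carlo integration, point processes, positive quadrature, stratified sampling, blue noise

## 1. INTRODUCTION

A renderer replaces each integral by a weighted sum of samples, and the variance of this sum appears as noise. Öztireli [2016] expressed bias and variance exactly through the weights and the first two product densities of the sampling process. These formulae evaluate a given pattern. They do not say how small the variance can be, since an arbitrary pair of densities need not belong to any point process.

Random jittering suggests what to aim for. Its variance [Öztireli 2016, Equation T1] can be rewritten as

$$\operatorname{var}(\hat I)=\frac1n\operatorname{dist}(f,U)^2, \tag{1}$$

where $U$ consists of the functions that are constant on each stratum, and the distance is taken in $L^2$. The part of $f$ in $U$ is integrated exactly, and the rest costs no more than under independent sampling. It would be useful to have the same for polynomials, spherical harmonics, or the principal components of a scene.

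In this paper, we determine how close one can come to Equation 1 for an arbitrary space $U$. Our contributions are:

- An unbiased estimator on any standard probability space with variance at most $\operatorname{dist}(f,U)^2/(n-m+1)$, where $1\in U$ and $m=\dim U\le n$. Its weights are nonnegative and depend on the whole configuration. A progressive version lets $U$ grow with $n$ (Theorem 1).
- A matching lower bound, for non-atomic measures and the worst $U$, that applies to every method using $n$ function values (Theorem 2).
- A stationary isotropic process with constant weights that satisfies the analogue of Equation 1 exactly, with $U$ the functions bandlimited to a sufficiently small multiple of $\lambda^{1/d}$ (Theorem 3).

## 2. RELATED WORK

**Variance of sampling patterns** Our starting point is the analysis of Öztireli [2016] and its spectral counterpart by Pilleboue et al. [2015]. Their variance formulae are identities. We go beyond them by optimizing their value over processes that actually exist.

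**Exact and approximate quadrature** The endpoints of our bound are classical. For $m=1$, it is the variance of independent sampling, which underlies Maurey's approximation lemma [Pisier 1981]. For $m=n$, positive rules exact on $U$ go back to Tchakaloff [1957], and Ermakov and Zolotukhin [1960] obtained the variance $\operatorname{dist}(f,U)^2$ with signed weights. Averaging independent copies of their rule gives only $(m/n)\operatorname{dist}(f,U)^2$. Regression estimators [Portier and Segers 2019; Salaün et al. 2022] approach Equation 1 asymptotically under additional conditions, but are in general biased and have signed weights.

**Volume sampling** The denominator $n-m+1$ is familiar from matrix subset selection [Avron and Boutsidis 2013]. Belhadji et al. [2020] give an exact mean error formula for volume-sampled kernel quadrature, from which a bound like the one in Section 6 follows for *signed* weights. Removing points one at a time is the idea of reverse iterative volume sampling [Dereziński and Warmuth 2018]. We combine it with a matrix normalization in the spirit of Tyler [1987] and Forster [2002], and with a truncation that preserves positivity.

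**Positive weights** Recombination [Litterer and Lyons 2012] and the cube method [Deville and Tillé 2004] reduce a support while preserving linear constraints. Hayakawa et al. [2022] use recombination to bound the squared error of positive kernel quadrature by an eigenvalue tail sum. Closest to Theorem 1 is the sub-isotropic rounding of Bansal [2019]. On finite sets, it yields a bound of the same order with a larger constant when $n$ exceeds a multiple of $m$. We are not aware of an earlier result with the optimal constant.

**Blue noise** Heck et al. [2013] proposed the step spectrum and synthesized it numerically. Isotropic processes whose spectra vanish to any prescribed finite order are constructed by Lotz and Klatt [2026] and Björklund [2026]. Randomly dilated lattices [Krieg and Novak 2017] have a spectral gap, but their weights vary with the dilation and their spectrum is not flat outside the gap. We borrow random dilation and correct the resulting spectrum exactly.

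## 3. PRELIMINARIES

### 3.1 Numerical Integration

Let $\mu$ be a probability measure on a standard Borel space $X$, such as a cube, a hemisphere, or a path space. For a real Borel function $f\in L^2(\mu)$, we estimate $I=\int f\,d\mu$ by

$$\hat I=\sum_i w_i f(\mathbf x_i).$$

Points and weights are jointly random. For a measure $\nu$, we write $\nu(f)=\int f\,d\nu$ and

$$\operatorname{dist}_\nu(f,U)^2=\min_{u\in U}\nu\big((f-u)^2\big).$$

We omit the subscript when $\nu=\mu$.

### 3.2 Weighted Point Processes

Define the moment measures $M_1=\mathbb E\sum_i w_i\delta_{\mathbf x_i}$ and $M_2=\mathbb E\sum_{i,j}w_iw_j\delta_{(\mathbf x_i,\mathbf x_j)}$. Campbell's theorem gives

$$\mathbb E\hat I=M_1(f),\qquad \operatorname{var}(\hat I)=\iint f(\mathbf x)f(\mathbf y)\,dM_2-M_1(f)^2. \tag{2}$$

When $w_i=w(\mathbf x_i)$, these reduce to the general formulae of Öztireli [2016]. For a stationary process in $\mathbb R^d$ with intensity $\lambda$, pair correlation function $g$, and weights $1/\lambda$, the estimator is unbiased for $\int f(\mathbf x)\,d\mathbf x$, and

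$$\operatorname{var}(\hat I)=\frac1\lambda\int f^2+\iint f(\mathbf x)f(\mathbf y)\big(g(\mathbf x-\mathbf y)-1\big)\,d\mathbf x\,d\mathbf y. \tag{3}$$

We write $e(t)=\exp(2\pi it)$, $F(\omega)=\int f(\mathbf x)e(-\omega\cdot\mathbf x)\,d\mathbf x$, and $\mathbb T=\mathbb R/\mathbb Z$. The volume of the unit ball in $\mathbb R^d$ is $b_d$.

## 4. OPTIMAL VARIANCE OF SAMPLING PATTERNS

### 4.1 General Point Processes

We start from many points and remove them one at a time. The main step is to show that one removal adds little variance, for all integrands at once.

**Lemma 1.** *Let $\nu$ be a probability measure consisting of exactly $N$ atoms. Let $U$ be a space of functions with $1\in U$ and $\dim U\le N-r$, where $r\ge1$. There is a random probability measure $\nu'$, taking finitely many values and supported on at most $N-1$ of these atoms, such that $\mathbb E\nu'=\nu$, $\nu'(u)=\nu(u)$ for all $u\in U$, and*

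$$\mathbb E\big(\nu'(f)-\nu(f)\big)^2\le r^{-2}\operatorname{dist}_\nu(f,U)^2\quad\text{for all }f.$$

*Proof.* Write $\nu=\sum_i w_i\delta_{\mathbf x_i}$ with $w_i>0$. The orthogonal complement of $U$ in $L^2(\nu)$ has dimension $D\ge r$. Choose an orthonormal basis of it, and let $\mathbf y_i\in\mathbb R^D$ list the values of the basis functions at $\mathbf x_i$. Since $1\in U$,

$$\sum_i w_i\mathbf y_i=0,\qquad \sum_i w_i\mathbf y_i\mathbf y_i^T=\mathrm{Id}. \tag{4}$$

Let $J=\{i:\mathbf y_i\ne0\}$ and $w_J=\sum_{i\in J}w_i\in(0,1]$.

*Choosing a metric.* On symmetric positive definite matrices, consider

$$\Phi(B)=\sum_{i\in J}w_i\log(\mathbf y_i^TB\mathbf y_i)+\operatorname{tr}B^{-1}.$$

Let $a\le b$ be the extreme eigenvalues of $B$, and $\mathbf u$ a unit eigenvector for $b$. By Equation 4, some $i$ has $(\mathbf u\cdot\mathbf y_i)^2\ge1$, and hence $\mathbf y_i^TB\mathbf y_i\ge b$. For the other indices we use $\mathbf y_i^TB\mathbf y_i\ge a|\mathbf y_i|^2$. This gives

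$$\Phi(B)\ge(\min_i w_i)\log(b/a)+w_J\log a+1/a-C,$$

with $C$ independent of $B$. The sublevel sets of $\Phi$ are therefore compact, and a minimizer $B$ exists. Setting the gradient to zero yields

$$\sum_{i\in J}w_i\frac{\mathbf y_i\mathbf y_i^T}{\mathbf y_i^TB\mathbf y_i}=B^{-2}. \tag{5}$$

Multiplying by $B$ and taking traces, we get $\operatorname{tr}B^{-1}=w_J\le1$. The Cauchy–Schwarz inequality then gives $\operatorname{tr}B\ge D^2$.

*Choosing a direction.* For $i\in J$, put

$$p_i=\frac{w_i\,\mathbf y_i^TB\mathbf y_i}{\operatorname{tr}B},\qquad \mathbf z_i=-\frac{B\mathbf y_i}{\mathbf y_i^TB\mathbf y_i}.$$

Equations 4 and 5 show that

$$\sum_{i\in J} p_i=1,\qquad\sum_{i\in J} p_i\mathbf z_i=0,\qquad\sum_{i\in J} p_i\mathbf z_i\mathbf z_i^T=\frac{\mathrm{Id}}{\operatorname{tr}B}. \tag{6}$$

For $\mathbf z\in\mathbb R^D$, let $\nu_{\mathbf z}=\sum_jw_j(1+\mathbf z\cdot\mathbf y_j)\delta_{\mathbf x_j}$. Then

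$$\nu_{\mathbf z}(f)-\nu(f)=\mathbf z\cdot\mathbf c,\qquad \mathbf c=\sum_jw_jf(\mathbf x_j)\mathbf y_j,\qquad |\mathbf c|=\operatorname{dist}_\nu(f,U).$$

In particular, $\nu_{\mathbf z}$ agrees with $\nu$ on $U$ and has total mass one.

*Keeping the weights nonnegative.* Since $\mathbf z_i\cdot\mathbf y_i=-1$, the number $t_i=1/\max_j(-\mathbf z_i\cdot\mathbf y_j)$ lies in $(0,1]$. All weights of $\nu_{t_i\mathbf z_i}$ are nonnegative, and at least one is zero. Let $\nu'=\nu_{t_i\mathbf z_i}$ with probability $p_i/(t_iZ)$, where $Z=\sum_{i\in J} p_i/t_i\ge1$.

The mean step is $Z^{-1}\sum p_i\mathbf z_i=0$, so $\mathbb E\nu'=\nu$. By Equation 6,

$$\mathbb E\big(\nu'(f)-\nu(f)\big)^2=\frac1Z\sum_{i\in J}p_it_i(\mathbf z_i\cdot\mathbf c)^2\le\frac{|\mathbf c|^2}{\operatorname{tr}B}\le\frac{|\mathbf c|^2}{r^2}.\qquad\square$$

**Theorem 1.** *Let $\mu$ be a probability measure on a standard Borel space. Let $U_{n_0}\subset U_{n_0+1}\subset\cdots$ be subspaces of $L^2(\mu)$ that contain the constants and satisfy $\dim U_n\le n$. Set*

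$$r_j=j+1-\dim U_j,\qquad a_{n,j}=r_j^{-2}\prod_{k=n}^{j-1}(1-r_k^{-2}).$$

*There are random points $\mathbf x_1,\mathbf x_2,\dots$ and, for each $n\ge n_0$, random weights $w_{n,1},\dots,w_{n,n}\ge0$ of sum one, with the following property. For every $f\in L^2(\mu)$, the estimator $\hat I_n=\sum_{i\le n}w_{n,i}f(\mathbf x_i)$ is unbiased, and*

$$\operatorname{var}(\hat I_n)\le\sum_{j\ge n}a_{n,j}\operatorname{dist}(f,U_j)^2. \tag{7}$$

*In particular, for one fixed space $U\ni1$ of dimension $m$, and all $n\ge m$,*

$$\operatorname{var}(\hat I_n)\le\frac{\operatorname{dist}(f,U)^2}{n-m+1}. \tag{8}$$

*Proof.* We treat finitely supported measures here and pass to the limit in Appendix A.1.

Start from a probability measure $\nu_N$ with at most $N$ atoms, and define $\nu_j$ for $j=N-1,\dots,n_0$. If $\nu_{j+1}$ has at most $j$ atoms, set $\nu_j=\nu_{j+1}$. Otherwise apply Lemma 1 with $U_j$ and $r_j$. This uses only the inequality $\dim U_j\le j+1-r_j$. The supports are nested, so we can order the points in such a way that each $\nu_j$ lives on the first $j$ of them. The measures form a martingale as $j$ decreases, which gives unbiasedness.

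We claim that, for every starting measure,

$$\mathbb E\big(\nu_n(f)-\nu_N(f)\big)^2\le\sum_{j=n}^{N-1}a_{n,j}\operatorname{dist}_{\nu_N}(f,U_j)^2. \tag{9}$$

This is trivial for $N=n$. Assume it for $N$, and start from $\nu_{N+1}$. By Lemma 1, the first step has variance

$$\delta^2:=\mathbb E\big(\nu_N(f)-\nu_{N+1}(f)\big)^2\le r_N^{-2}\operatorname{dist}_{\nu_{N+1}}(f,U_N)^2.$$

This step also reduces the residuals seen by all later steps. For $n\le j<N$, let $u$ be a best approximation to $f$ from $U_j$ in $L^2(\nu_{N+1})$, and put $h=f-u$. We have $\nu_{N+1}(h)=0$ because $1\in U_j$. We also have $\nu_N(h)=\nu_N(f)-\nu_{N+1}(f)$ because $u\in U_N$. Approximating $f$ by $u+\nu_N(h)\in U_j$ gives

$$\mathbb E\operatorname{dist}_{\nu_N}(f,U_j)^2\le\mathbb E\big[\nu_N(h^2)-\nu_N(h)^2\big]=\operatorname{dist}_{\nu_{N+1}}(f,U_j)^2-\delta^2.$$

Martingale increments are orthogonal. Applying the induction hypothesis conditionally on $\nu_N$, we therefore obtain

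$$\mathbb E\big(\nu_n(f)-\nu_{N+1}(f)\big)^2\le\sum_{j=n}^{N-1}a_{n,j}\operatorname{dist}_{\nu_{N+1}}(f,U_j)^2+\Big(1-\sum_{j=n}^{N-1}a_{n,j}\Big)\delta^2.$$

The last bracket telescopes to $\prod_{k=n}^{N-1}(1-r_k^{-2})\ge0$. Inserting the bound on $\delta^2$ proves Equation 9 for $N+1$.

To deduce Equation 8 from Equation 7, take $n_0=m$ and $U_j=U$, and put $r=n-m+1$. Then

$$\sum_{j\ge n}a_{n,j}=1-\prod_{k\ge r}\Big(1-\frac1{k^2}\Big)=1-\frac{r-1}{r}=\frac1r.\qquad\square$$

**Remarks** (1) Every function in $U_n$ is integrated exactly, almost surely. No continuity or boundedness of these functions is needed. (2) The estimate is a convex combination of integrand values, so a visibility estimate always lies in $[0,1]$. (3) If $\mu$ consists of $N>m$ atoms and $m\le n\le N$, Equation 9 improves the constant in Equation 8 to

$$\frac{N-n}{(N-m)(n-m+1)}.$$

For $m=1$, this is the classical factor for uniform sampling without replacement.

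### 4.2 Optimality of the Constant

By an *$n$-sample method* we mean any measurable randomized algorithm that evaluates $f$ at most $n$ times and returns a number. It may know $U$, choose its points adaptively, and combine the values in any way.

**Theorem 2.** *Let $\mu$ be non-atomic and $1\le m\le n$. Let $c_n(U)$ be the infimum of the constants $c$ for which some $n$-sample method satisfies $\mathbb E(\hat I-I)^2\le c\operatorname{dist}(f,U)^2$ for all $f\in L^2(\mu)$. For every $m$-dimensional $U\ni1$,*

$$\frac1n\le c_n(U)\le\frac1{n-m+1}.$$

*The supremum of $c_n(U)$ over these spaces equals $1/(n-m+1)$.*

The proof is in Appendix A.2. Thus bias, negative weights, and adaptation cannot improve the constant in Equation 8 uniformly in $U$.

### 4.3 Stationary Point Processes

For bandlimited functions, we can remove both the loss of $m-1$ samples and the dependence of the weights on the configuration.

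**Theorem 3.** *For each $d\ge1$ there is $\kappa_d>0$ with the following property. For every $\lambda>0$, there is a simple, stationary, isotropic point process in $\mathbb R^d$ of intensity $\lambda$ such that $\hat I=\lambda^{-1}\sum f(\mathbf x_i)$ is unbiased and*

$$\operatorname{var}(\hat I)=\frac1\lambda\int_{|\omega|>K}|F(\omega)|^2\,d\omega,\qquad K=\kappa_d\lambda^{1/d}, \tag{10}$$

*for every bounded Borel function $f$ of bounded support.*

The process is constructed in Appendices A.3 and A.4. It is a mixture of superposed periodic patterns and is not ergodic. By Equation 3, its pair correlation function is

$$g(\mathbf h)=1-\frac1\lambda\int_{|\omega|\le K}e(\omega\cdot\mathbf h)\,d\omega.$$

**Convergence rates** The variance never exceeds the Poisson value $\lambda^{-1}\int f^2$. For every $s>0$, it is also at most

$$\kappa_d^{-2s}\lambda^{-1-2s/d}\int|\omega|^{2s}|F(\omega)|^2\,d\omega.$$

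One pattern therefore exploits every degree of Sobolev smoothness. Random jittering stops improving at $s=1$, and mirrored jittering at $s=2$.

**Limits** Let $f$ be the indicator of a ball of volume $\varepsilon\to0$. The number $Q$ of points in this ball satisfies $\mathbb EQ^2\ge\mathbb EQ$. Hence every stationary process with weights $1/\lambda$ has $\operatorname{var}(\hat I)\ge\varepsilon/\lambda-\varepsilon^2$. The right side of Equation 10 is $\varepsilon/\lambda-(1+o(1))b_dK^d\varepsilon^2/\lambda$. So the factor $1/\lambda$ cannot be lowered, and necessarily $b_dK^d\le\lambda$. The cutoff in Theorem 3 thus has the largest possible order in $\lambda$.

## 5. VARIANCE OF STRATIFIED AND PROGRESSIVE SAMPLING

**Higher order jittering** Divide the domain into $n/q$ strata of equal measure. In each stratum, independently apply Equation 8 with $q$ points and a local space of dimension $\ell\le q$ containing the constants. Let $U$ be the direct sum of the local spaces. Adding the variances gives

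$$\operatorname{var}(\hat I)\le\frac{q}{q-\ell+1}\cdot\frac1n\operatorname{dist}(f,U)^2. \tag{11}$$

For $q=\ell=1$, this recovers the value in Equation 1. For piecewise affine functions in $d$ dimensions, the leading factor is $q/(q-d)$, whatever the shapes of the strata.

**Progressive sampling** If $\dim U_j\le j/2$ for all $j\ge2$, then $a_{n,j}\le4/(j+2)^2$. Equation 7 gives

$$\operatorname{var}(\hat I_n)\le\frac4{n+1}\operatorname{dist}(f,U_n)^2\qquad(n\ge2). \tag{12}$$

Increasing $n$ changes the weights but keeps all earlier function values.

For example, let $\mu$ be any probability measure on $[0,1]^d$, and let $U_n$ be the polynomials of the largest degree allowed by $\dim U_n\le n/2$. For $f\in C^s([0,1]^d)$, Jackson's theorem gives uniform approximation error $O(n^{-s/d})$. One sequence therefore has variance $O(n^{-1-2s/d})$ for all $s$ simultaneously. For the uniform measure, this order is optimal on the unit ball of $C^s$ [Bakhvalov 1959].

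## 6. APPLICATION TO VISIBILITY SAMPLING

For soft shadows, each pixel $p$ has its own integrand $f_p(\mathbf y)=v(p,\mathbf y)l(\mathbf y)$, the product of visibility and lighting. Öztireli [2016] compares patterns by the variance integrated over pixels. We can bound this total error for arbitrary scene geometry.

Assume that $f_p(\mathbf y)$ is jointly measurable and square integrable, where $dp$ is any $\sigma$-finite measure. Put $\bar f_p=f_p-\mu(f_p)$. Let $\sigma_1\ge\sigma_2\ge\cdots$ be the eigenvalues of the operator $\int\bar f_p\otimes\bar f_p\,dp$ on $L^2(\mu)$.

**Corollary 1.** *For every $n\ge1$, there is an unbiased $n$-point pattern with nonnegative weights of sum one, shared by all pixels, such that*

$$\int\operatorname{var}\big(\hat I(p)\big)\,dp\le\min_{0\le k<n}\frac1{n-k}\sum_{j>k}\sigma_j. \tag{13}$$

*Proof.* Choose a minimizing $k$. Let $U$ be spanned by the constants and the first $k$ eigenfunctions, omitting those with eigenvalue zero. Then $\dim U\le k+1$ and $\int\operatorname{dist}(f_p,U)^2dp=\sum_{j>k}\sigma_j$. Integrate Equation 8 over $p$. $\square$

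Independent sampling gives exactly the term $k=0$. Using a larger $k$ requires knowledge of the leading components of the scene.

Some realization of the pattern has total squared error no larger than Equation 13. In particular, let the $f_p$ be an orthonormal basis of a separable reproducing kernel Hilbert space whose kernel is measurable and has an integrable diagonal. The total squared error is then the squared worst-case quadrature error. If $\sigma_j=O(j^{-\alpha})$ with $\alpha>1$, we obtain positive rules with squared error $O(n^{-\alpha})$. The tail-sum bound of Hayakawa et al. [2022] gives $O(n^{1-\alpha})$.

## 7. CONCLUSIONS AND FUTURE DIRECTIONS

We determined the best constant with which the variance formula of random jittering extends to arbitrary finite-dimensional spaces containing the constants. We also showed that the step spectrum is realized exactly by an equally weighted process. Several questions remain open.

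**Largest cutoff** Our $\kappa_d$ is not explicit, and the construction is wasteful. We do not know whether the limit $b_dK^d=\lambda$ can be reached in the plane.

**Computation** On a finite set, each removal requires one smooth minimization over matrices. On continuous domains, the exact constant comes from a limit of such constructions. We have not studied running times or rendered test scenes.

**Large errors** Our bounds control second moments. It would be useful to have exponential tail bounds together with the optimal variance.

## APPENDIX

### A. LIMITS, LOWER BOUNDS, AND THE STATIONARY PATTERN

#### A.1 Theorem 1 for General Measures

By the Borel isomorphism theorem, we may assume that $X$ is a compact metric space. Take finite Borel partitions whose cell diameters tend to zero. Let $E_k$ be conditional expectation on the $k$th partition.

Apply the finite construction to the cells $C$ of positive measure, with initial weights $\mu(C)$ and spaces $E_kU_j$. These spaces are nested, contain the constants, and have dimension at most $\dim U_j$. For $n$ at least the number of cells, keep the initial weights. Independently, draw one point from $\mu(\cdot\mid C)$ in each cell. Order these points as the cells are ordered, and pad the sequence with points of weight zero.

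The resulting estimator $\hat I_n^{(k)}$ is unbiased. Given the cell weights $w_C$, its mean is the finite estimator applied to $E_kf$, and its variance is

$$\sum_Cw_C^2\operatorname{var}(f\mid C)\le\sum_Cw_C\operatorname{var}(f\mid C).$$

We have $\mathbb Ew_C=\mu(C)$ and $\operatorname{dist}(E_kf,E_kU_j)\le\operatorname{dist}(f,U_j)$. Equation 9 therefore gives

$$\operatorname{var}(\hat I_n^{(k)})\le\sum_{j\ge n}a_{n,j}\operatorname{dist}(f,U_j)^2+\|f-E_kf\|_{L^2(\mu)}^2. \tag{14}$$

The points and all the weight vectors form a random element of the compact metrizable space $X^{\mathbb N}\times\prod_{n\ge n_0}\Delta_n$, where $\Delta_n$ is the simplex of $n$ weights. Pass to a subsequence along which the laws converge weakly. For continuous $f$, the estimator is a continuous function on this space, and the last term of Equation 14 tends to zero. The limit is thus unbiased and satisfies Equation 7 for all continuous $f$.

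It follows that its first moment measure is $\mu$. This gives unbiasedness for every $f\in L^2(\mu)$, and Jensen's inequality gives $\mathbb E\hat I_n^2\le\mu(f^2)$. Since $\sum_ja_{n,j}\le1$, both sides of Equation 7 are continuous in $f\in L^2(\mu)$. Continuous functions are dense, so the inequality holds for all $f$. $\square$

#### A.2 Proof of Theorem 2

The upper bound is Equation 8. For the lower bounds, partition $X$ into sets $X_1,\dots,X_m$ of positive measures $p_1,\dots,p_m$, and let $U$ be the span of their indicators. Put $r=n-m+1$. Divide $X_1$ further into $L>n$ cells of equal measure.

We draw a random integrand. It equals $\theta_1+\xi_l$ on cell $l$ of $X_1$, and $\theta_i$ on $X_i$ for $i\ge2$. All these variables are independent centered Gaussians, with $\operatorname{var}\theta_i=T^2$ and $\operatorname{var}\xi_l=1$. Then $\mathbb E\operatorname{dist}(f,U)^2\le p_1$.

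Fix the random seed of a method. Each query is determined by the earlier answers. Conditioning on the full record of queries and answers is therefore ordinary Gaussian conditioning on the observed values. The conditional mean squared error is at least the conditional variance of $I$, to which the sets $X_i$ contribute independently.

If some $X_i$ with $i\ge2$ was not visited, this variance is at least $p_i^2T^2$.

Otherwise, the method has seen $k\le r$ cells of $X_1$. The conditional variance of $\theta_1$ is then $1/(k+T^{-2})$. The unseen cells contribute $p_1(1-k/L)\theta_1$ to $I$, plus independent noise.

Any admissible constant $c$ hence satisfies

$$c\,p_1\ge\min\Big\{\frac{p_1^2(1-r/L)^2}{r+T^{-2}},\;T^2\min_{i\ge2}p_i^2\Big\},$$

where the second entry is omitted if $m=1$. Letting $L,T\to\infty$ gives $c_n(U)\ge p_1/r$. We may choose $p_1$ arbitrarily close to one, which determines the supremum.

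For $m=1$, the argument gives $c_n(\operatorname{span}\{1\})\ge1/n$. Enlarging $U$ can only decrease $\operatorname{dist}(f,U)$, so $c_n(U)\ge1/n$ for every $U\ni1$. $\square$

#### A.3 Periodic Patterns with a Prescribed Spectrum

A *motif* is a random list $\mathbf t_1,\dots,\mathbf t_M\in\mathbb T^d$. Its *spectrum* is

$$s(\mathbf v)=\frac1M\,\mathbb E\Big|\sum_je(\mathbf v\cdot\mathbf t_j)\Big|^2,\qquad\mathbf v\in\mathbb Z^d\setminus\{0\}.$$

The *sum* of two independent motifs consists of all pairwise sums of their points. Under this operation, both sizes and spectra multiply.

**Lemma 2.** *Let $A_0\subset\mathbb Z^d\setminus\{0\}$ be finite and $L<\infty$. There is an integer $M$ with the following property. Suppose that $s\ge0$ is even, that its zero set $A$ lies in $A_0$, and that $\sum_{\mathbf v\notin A\cup\{0\}}|\log s(\mathbf v)|\le L$. Then $s$ is the spectrum of a motif of $M$ almost surely distinct points. Its law can be chosen to depend measurably on $s$.*

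*Proof. One zero on the circle.* Let $\mathcal P$ be the set of $\theta\in\mathbb T^5$ for which the numbers $z_j=e(\theta_j)$ sum to zero and have distinct squares. It contains the regular pentagon. Any two of the $z_j$ are linearly independent over $\mathbb R$. By the implicit function theorem, $\mathcal P$ is a three-dimensional manifold on which any three of the angles are local coordinates.

Draw $\theta$ from a smooth, compactly supported density on $\mathcal P$. Each difference $\theta_j-\theta_k$ with $j\ne k$ then has a smooth density. Hence

$$\gamma(\ell):=\tfrac15\,\mathbb E\Big|\sum_jz_j^\ell\Big|^2=1+O(\ell^{-2}),\qquad\gamma(\pm1)=0.$$

We claim that $\gamma(\ell)>0$ for $|\ell|\ge2$. Otherwise $\sum z_j^\ell$ vanishes on a nonempty open subset of $\mathcal P$. At each point of that subset, its differential is a complex linear combination of the differentials of $\sum z_j$ and $\sum z_j^{-1}$. Thus there are $\alpha,\beta\in\mathbb C$ with

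$$z_j^\ell=\alpha z_j+\beta z_j^{-1}\qquad(j=1,\dots,5).$$

If $\alpha\beta\ne0$, the equation $|\alpha\zeta+\beta|=1$ has at most two solutions on the unit circle. Here it has the five solutions $z_j^2$, so $\alpha\beta=0$. It follows that $z_1/z_2$ is a root of unity of order dividing $\ell-1$ or $\ell+1$. Then $\theta_1-\theta_2$ takes only finitely many values on an open set, a contradiction.

*One pair of zeros on the torus.* Fix $\mathbf a\in\mathbb Z^d\setminus\{0\}$. Given $\theta$, draw the points $\mathbf t_j$ independently and uniformly from the fibers $\{\mathbf t:\mathbf a\cdot\mathbf t=\theta_j\}$. Characters outside $\mathbb Z\mathbf a$ average to zero on each fiber. The spectrum is therefore $\gamma(\ell)$ at $\ell\mathbf a$ and one elsewhere. It vanishes only at $\pm\mathbf a$.

*The zero set $A$.* Sum one such motif for each pair $\pm\mathbf a\in A$. Pad with motifs of five independent uniform points, which have spectrum one, until there are $|A_0|$ summands. The resulting spectrum $s_A$ vanishes exactly on $A$, and $s_A-1$ is absolutely summable. There are finitely many choices of $A$, so

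$$\sum_{\mathbf v\notin A\cup\{0\}}\big|\log\big(s(\mathbf v)/s_A(\mathbf v)\big)\big|\le L'$$

for some $L'\ge1$ depending only on $A_0$ and $L$.

*The remaining values.* Fix an integer $H\ge2L'$. Put $c=(s/s_A)^{1/H}-1$ outside $A\cup\{0\}$, and $c=0$ on that set. Since $|\exp(x)-1|\le2|x|$ for $|x|\le1$, we have $\sum|c(\mathbf v)|\le1$. The function $c$ is real and even, so $1+\sum_{\mathbf v}c(\mathbf v)e(\mathbf v\cdot\mathbf t)$ is a probability density on $\mathbb T^d$.

If $\mathbf t$ has this density, the motif $\{0,\mathbf t\}$ has spectrum $1+c$. Adding $H$ independent copies of it produces the spectrum $s_A(1+c)^H=s$, with $M=5^{|A_0|}2^H$ points. The construction is measurable in $s$.

Within each summand, differences of distinct points have absolutely continuous laws. By independence, the same holds in the sum, so its points are almost surely distinct. $\square$

#### A.4 Proof of Theorem 3

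**Random dilation** Let $\tau$ have a smooth density $\psi$ that is supported in $[1/2,3/2]$ and symmetric about one. Let $R$ be an independent uniform orthogonal matrix. For $\mathbf v\ne0$, the vector $\tau^{1/d}R\mathbf v$ has density $\psi(|\omega|^d/|\mathbf v|^d)/(b_d|\mathbf v|^d)$. Hence, for every Borel function $\phi\ge0$,

$$\mathbb E\Big[\tau^2\sum_{\mathbf v\in\mathbb Z^d\setminus\{0\}}\phi(\tau^{1/d}R\mathbf v)\Big]=\int\phi(\omega)S_0(\omega)\,d\omega, \tag{15}$$

where

$$S_0(\omega)=|\omega|^{-d}\sum_{\mathbf v\ne0}G(\mathbf v/|\omega|),\qquad G(\mathbf y)=b_d^{-1}|\mathbf y|^{-3d}\psi(|\mathbf y|^{-d}).$$

The function $G$ is smooth, has compact support away from the origin, and satisfies $\int G=\mathbb E\tau=1$. Poisson summation gives

$$S_0(\omega)=\sum_{\mathbf z\in\mathbb Z^d}\hat G(|\omega|\mathbf z)=1+O(|\omega|^{-d-1})\qquad(|\omega|\to\infty),$$

where $\hat G$ is the Fourier transform of $G$. Choose $K_0>0$ such that the radial function $S_0$ is at least $1/2$ for $|\omega|>K_0$.

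**Correcting the spectrum** Define

$$s_\tau(\mathbf v)=\begin{cases}0,&\tau^{1/d}|\mathbf v|\le K_0,\\ 1/S_0(\tau^{1/d}\mathbf v),&\tau^{1/d}|\mathbf v|>K_0.\end{cases}$$

By the decay of $S_0-1$, these functions satisfy the hypotheses of Lemma 2 with $A_0$ and $L$ independent of $\tau\in[1/2,3/2]$. They are thus spectra of motifs of one common size $M$.

Given $\tau$, draw such a motif, an independent $R$, and an independent uniform shift $\mathbf u\in\mathbb T^d$. Form the point set

$$P_\tau=\{\tau^{-1/d}R(\mathbf z+\mathbf t_j+\mathbf u):\mathbf z\in\mathbb Z^d,\ 1\le j\le M\}.$$

As a function of $\mathbf u$, the sum of $f$ over $P_\tau$ is bounded and has Fourier coefficients

$$\tau F(\tau^{1/d}R\mathbf v)\sum_je(\mathbf v\cdot\mathbf t_j).$$

Its mean over $\mathbf u$ is $\tau M\int f$, whatever the motif. By Parseval's identity, its variance given $\tau$ and $R$ is

$$M\tau^2\sum_{\mathbf v\ne0}|F(\tau^{1/d}R\mathbf v)|^2s_\tau(\mathbf v). \tag{16}$$

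**Fixing the intensity** Superpose $P_\tau$ and $P_{2-\tau}$, drawn independently given $\tau$. The result is stationary and isotropic. It is simple, by Lemma 2 and the independence of the two shifts.

Given $\tau$ and the two matrices, the sum of $f$ has mean $2M\int f$. This mean is not random, so the total variance is the expectation of the two terms of the form in Equation 16. Since $\tau$ and $2-\tau$ have the same law, Equation 15 gives

$$\operatorname{var}\Big(\sum_if(\mathbf x_i)\Big)=2M\int_{|\omega|>K_0}|F(\omega)|^2\,d\omega.$$

This is Equation 10 for $\lambda=2M$ and $K=K_0$. Rescaling the process gives every intensity, with $\kappa_d=K_0(2M)^{-1/d}$. $\square$

## REFERENCES

- AVRON, H. AND BOUTSIDIS, C. 2013. Faster subset selection for matrices and applications. *SIAM J. Matrix Anal. Appl.* 34, 4.
- BAKHVALOV, N. S. 1959. On the approximate calculation of multiple integrals. *Vestnik Moskov. Univ.* 4.
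- BANSAL, N. 2019. On a generalization of iterated and randomized rounding. In *Proc. STOC*.
- BELHADJI, A., BARDENET, R., AND CHAINAIS, P. 2020. Kernel interpolation with continuous volume sampling. In *Proc. ICML*.
- BJÖRKLUND, M. 2026. Hyperuniform Delone realizations and rigidity. arXiv:2608.16547.
- DEREZIŃSKI, M. AND WARMUTH, M. K. 2018. Reverse iterative volume sampling for linear regression. *J. Mach. Learn. Res.* 19.
- DEVILLE, J.-C. AND TILLÉ, Y. 2004. Efficient balanced sampling: The cube method. *Biometrika* 91, 4.
- ERMAKOV, S. M. AND ZOLOTUKHIN, V. G. 1960. Polynomial approximations and the Monte-Carlo method. *Theory Probab. Appl.* 5, 4.
- FORSTER, J. 2002. A linear lower bound on the unbounded error probabilistic communication complexity. *J. Comput. Syst. Sci.* 65, 4.
- HAYAKAWA, S., OBERHAUSER, H., AND LYONS, T. 2022. Positively weighted kernel quadrature via subsampling. In *Proc. NeurIPS*.
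- HECK, D., SCHLÖMER, T., AND DEUSSEN, O. 2013. Blue noise sampling with controlled aliasing. *ACM Trans. Graph.* 32, 3.
- KRIEG, D. AND NOVAK, E. 2017. A universal algorithm for multivariate integration. *Found. Comput. Math.* 17, 4.
- LITTERER, C. AND LYONS, T. 2012. High order recombination and an application to cubature on Wiener space. *Ann. Appl. Probab.* 22, 4.
- LOTZ, L. AND KLATT, M. A. 2026. Persistence of asymptotic variance under transport: From hyperfluctuation to stealthy hyperuniformity. arXiv:2605.22803.
- ÖZTIRELI, A. C. 2016. Integration with stochastic point processes. *ACM Trans. Graph.* 35, 5.
- PILLEBOUE, A., SINGH, G., COEURJOLLY, D., KAZHDAN, M., AND OSTROMOUKHOV, V. 2015. Variance analysis for Monte Carlo integration. *ACM Trans. Graph.* 34, 4.
- PISIER, G. 1981. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle 1980–1981*.
- PORTIER, F. AND SEGERS, J. 2019. Monte Carlo integration with a growing number of control variates. *J. Appl. Probab.* 56, 4.
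- SALAÜN, C., GRUSON, A., HUA, B.-S., HACHISUKA, T., AND SINGH, G. 2022. Regression-based Monte Carlo integration. *ACM Trans. Graph.* 41, 4.
- TCHAKALOFF, V. 1957. Formules de cubatures mécaniques à coefficients non négatifs. *Bull. Sci. Math.* 81.
- TYLER, D. E. 1987. A distribution-free M-estimator of multivariate scatter. *Ann. Statist.* 15, 1.
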